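# Nonconvergence of Residual Minimization using Neural Networks for Uniformly Elliptic Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for residual minimization assume that the solution is a limit of smooth functions with vanishing residuals. We show that this can fail for a well-posed elliptic problem with analytic data. In every dimension $d\ge14$ we construct a real-analytic, nonconvex, uniformly elliptic equation $F(D^2u)=0$ on the unit ball, with polynomial Dirichlet data, for which the $L^d$ residual of a smooth function must blow up as the function approaches the viscosity solution in $L^1$. Hence, for $d\le p\le\infty$ and any fixed penalty weight, physics-informed neural networks that minimize the $L^p$ residual stay away from the solution as their size grows. For $d\ge15$, the same equation can be chosen so that the $L^2$ loss tends to zero along networks that converge to a wrong function.

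## 1. Introduction

Physics-informed neural networks (PINNs) approximate the solution of a partial differential equation by minimizing a norm of the residual plus a boundary penalty (Raissi et al., 2019). Even before sampling and training are considered, one needs to know whether the minimizers approach the solution as the networks grow.

Shin, Zhang and Karniadakis (2020) answered this question for linear problems. Their theorem on continuous residual minimization combines universal approximation with two hypotheses: a stability estimate, and the existence of smooth functions that converge to the solution with vanishing residuals. They left nonlinear problems open. Most later work has concentrated on stability and on the discretization of the loss.

This paper examines the existence hypothesis for uniformly elliptic equations $F(D^2u)=f$. This class contains the Bellman and Isaacs equations of stochastic control and games, which are a main motivation for network solvers in high dimensions. The Dirichlet problem has a unique viscosity solution, and it is stable for the $L^p$ residual when $p\ge d$. For convex $F$ and smooth data the solution is classical, so the linear convergence proof carries over.

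For nonconvex $F$ the solution can be singular (Nadirashvili and Vlăduţ, 2011). This alone does not prevent convergence, because a small change in the data might remove the singularity.

The paper has three results.

- *First*, we construct an analytic equation whose solution $u^*$ satisfies the reverse error estimate
$$\|v-u^*\|_{L^1}\ge c\,\big(1+\|F(D^2v)\|_{L^d}\big)^{-\nu}\qquad\text{for all }v\in W^{2,d}$$
(Theorem 3.1(a)).
- *Second*, we deduce that continuous and discrete residual minimization in $L^p$, $p\ge d$, do not converge for this equation (Corollaries 3.2 and 3.3).
- *Third*, we show that for small $p$ the loss of the same equation can vanish along networks with a wrong limit (Theorem 3.1(b)).

Together with Remark 6.2, this shows that for $d\ge14$ no exponent $p\in[1,\infty]$ extends the linear convergence theorem to all uniformly elliptic equations.

### 1.1 Assumptions

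For $p\ge d$, the example satisfies the nonlinear counterparts of all other hypotheses of the linear theory. The problem is well posed, the stability estimate (2.2) holds, and the networks may be any nested family that is dense in $C^2$. In the discrete result, the empirical loss converges uniformly on each network class. Only the existence of an approximating sequence fails.

### 1.2 Limitations and remarks

The equation is constructed for this purpose. Its ellipticity ratio is very large and not explicit, and we do not claim that the dimension is optimal. A single equation covers $p\ge d$ and $p\le q$, for any prescribed $q<d-12$. The remaining exponents are treated with a different equation. For small $p$ we prove that some quasi-minimizers have a wrong limit, not that all do. Losses based on a modified operator are not covered.

The closest earlier work is that of Nadirashvili and Vlăduţ (2011). They showed that $\operatorname{Re}(\mathbf x_1\mathbf x_2\mathbf x_3)/|x|^\delta$, with quaternions $\mathbf x_i$ and $1\le\delta<2$, solves a uniformly elliptic equation in $\mathbb R^{12}$. We use their cubic, the block structure of its Hessian, and their way of building an operator from a set of Hessians. Recent examples have prescribed singular sets (Chu, 2026) or live in dimension four (Kim, 2026). These works construct individual singular solutions, whereas here every approximate solution has to be excluded. Caffarelli and Silvestre (2010) and Krylov (2012) obtain regular approximations for nonconvex equations by changing the operator.

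Other failures of residual minimization are known. The $L^2$ loss can be unstable for Bellman equations, which led Wang et al. (2022) to recommend large $p$. First-order equations cause further difficulties (Chaumet and Giesselmann, 2022; Jimenez et al., 2026). For linear equations with discontinuous coefficients, loss of regularity is classical (Safonov, 1987). Positive results cover semilinear Isaacs equations (Ito et al., 2021) and, under additional hypotheses, fully nonlinear equations (Arakelyan and Barkhudaryan, 2025).

Section 5 uses the compactness method of Caffarelli and of Savin (2007), with the neutral modes of a cylindrical singularity removed as in Simon (1993). Section 6 combines the radial solutions of Pucci (1966) with standard relaxation arguments (cf. Ball et al., 1981). The main new ingredient is Proposition 4.2. It shows that the linearized equation can be designed so that all its modes of order below two come from symmetries.

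## 2. Mathematical Setup and Preliminaries

Let $\mathbb S_d$ be the space of symmetric $d\times d$ matrices, with $M:N=\operatorname{tr}MN$. A function $F:\mathbb S_d\to\mathbb R$ is *uniformly elliptic* if, for some $0<\lambda\le\Lambda$,
$$\lambda\operatorname{tr}N\le F(M+N)-F(M)\le\Lambda\operatorname{tr}N\qquad\text{whenever }N\succeq0 .$$
On the unit ball $\Omega=B_1\subset\mathbb R^d$ we consider
$$F(D^2u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{2.1}$$
where $f\in C(\overline\Omega)$ and $g\in C(\partial\Omega)$.

### 2.1 Viscosity solutions and stability

The Pucci operators are $\mathcal P^+(N)=\Lambda\operatorname{tr}N^+-\lambda\operatorname{tr}N^-$ and $\mathcal P^-(N)=-\mathcal P^+(-N)$. For bounded continuous $f$, let $\mathcal S(f)$ be the set of continuous $w$ with $\mathcal P^+(D^2w)\ge-|f|$ and $\mathcal P^-(D^2w)\le|f|$ in the viscosity sense.

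We use the following facts from Crandall et al. (1992) and from Caffarelli and Cabré (1995), cited as [CC]. The constants depend only on $d,\lambda,\Lambda$.

- **(E1)** On a ball, the Dirichlet problem has a unique viscosity solution, and the comparison principle holds. The difference of two viscosity solutions of $F(D^2h)=0$ lies in $\mathcal S(0)$ [CC, Theorem 5.3].
- **(E2)** If $w\in\mathcal S(f)\cap C(\overline B_R)$, then $\sup_{B_R}|w|\le\sup_{\partial B_R}|w|+CR\|f\|_{L^d(B_R)}$ [CC, Theorem 3.6].
- **(E3)** If $w\in\mathcal S(f)$ in $B_1$, then $\|w\|_{C^{\gamma_0}(B_{1/2})}\le C(\|w\|_{L^\infty(B_1)}+\|f\|_{L^d(B_1)})$ for some $\gamma_0>0$ [CC, Proposition 4.10].
- **(E4)** If $w\in\mathcal S(f)$ in $B_R$, then $\sup_{B_{R/2}}|w|\le C(R^{-d}\|w\|_{L^1(B_R)}+R\|f\|_{L^d(B_R)})$ [CC, Theorem 4.8].

Let $u^*$ be the viscosity solution of (2.1). For $v\in C^2(\overline\Omega)$ we have $v-u^*\in\mathcal S(F(D^2v)-f)$. Thus (E2) gives the stability estimate
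$$\|v-u^*\|_{L^\infty(\Omega)}\le\|v-g\|_{L^\infty(\partial\Omega)}+C\|F(D^2v)-f\|_{L^d(\Omega)}. \tag{2.2}$$

### 2.2 Loss functionals and neural networks

Let $\|\cdot\|_Z$ be a norm on boundary functions that is dominated by the $C^2(\partial\Omega)$ norm. For smooth $g$ and fixed $\tau>0$, set
$$\mathcal J_\tau(v)=\|F(D^2v)-f\|_{L^p(\Omega)}^p+\tau\|v-g\|_Z^p .$$
For $p=\infty$ the two powers are omitted.

**Assumption 2.1 (Universal approximation).** The network classes satisfy $\mathfrak N_1\subset\mathfrak N_2\subset\dots\subset C^2(\overline\Omega)$, and their union is dense in $C^2(\overline\Omega)$.

Tanh networks of growing width are an example (Hornik, 1991). A sequence $u_n\in\mathfrak N_n$ consists of *quasi-minimizers* if $\mathcal J_\tau(u_n)-\inf_{\mathfrak N_n}\mathcal J_\tau\to0$.

## 3. Continuous and Discrete Residual Minimization

**Theorem 3.1 (Reverse error estimate and spurious limits).** *Let $d\ge14$ and $1\le q<d-12$. There exist a real-analytic uniformly elliptic $F$, a polynomial $g_0$, and constants $\eta,c,\nu>0$ such that the following holds whenever $\|f\|_{L^\infty(\Omega)}+\|g-g_0\|_{L^\infty(\partial\Omega)}\le\eta$.*

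*(a) Every $v\in W^{2,d}(\Omega)$ satisfies*
$$\|v-u^*\|_{L^1(\Omega)}\ge c\,\big(1+\|F(D^2v)-f\|_{L^d(\Omega)}\big)^{-\nu}. \tag{3.1}$$

*(b) If $v\in C^2(\overline\Omega)$ and $F(D^2v)\le f$, there are $\varphi_j\in C_c^\infty(\Omega)$ such that $\varphi_j\to0$ uniformly and $\|F(D^2(v+\varphi_j))-f\|_{L^q(\Omega)}\to0$.*

The proof occupies Sections 4–6. In the rest of this section we take $f=0$ and $g=g_0$, and we impose Assumption 2.1.

**Corollary 3.2 (Nonconvergence of continuous residual minimization).**

*(a) There is $c_*>0$, independent of $p$, $\tau$, $Z$ and the network classes, such that for $d\le p\le\infty$ all quasi-minimizers satisfy*
$$\liminf_{n\to\infty}\|u_n-u^*\|_{L^1(\Omega)}\ge c_* .$$
*If moreover $Z=L^\infty(\partial\Omega)$, then $\inf_{C^2(\overline\Omega)}\mathcal J_\tau>0$.*

*(b) For $1\le p\le q$ and every sufficiently large $s$, there are quasi-minimizers with $\mathcal J_\tau(u_n)\to0$ and $u_n\to g_0+s(1-|\cdot|^2)$ uniformly.*

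*Proof.* (a) Assumption 2.1 gives $\limsup\mathcal J_\tau(u_n)\le\mathcal J_\tau(g_0)$, and $g_0$ has no boundary error. By Hölder's inequality,
$$\limsup_{n\to\infty}\|F(D^2u_n)\|_{L^d}\le|\Omega|^{1/d}\|F(D^2g_0)\|_{L^\infty}.$$
Now apply (3.1). If $Z=L^\infty(\partial\Omega)$, a sequence with vanishing loss would converge to $u^*$ by (2.2), contradicting (3.1).

(b) For large $s$, the function $v=g_0+s(1-|\cdot|^2)$ satisfies $F(D^2v)\le0$. Apply Theorem 3.1(b), approximate each $v+\varphi_j$ in $C^2$ by a network, and take a diagonal sequence. ∎

Now let $d\le p<\infty$ and $Z=L^p(\partial\Omega)$. Let $\mathcal J_\tau^M$ be the Monte Carlo approximation of $\mathcal J_\tau$ based on $M$ independent uniform points in $\Omega$ and $M$ on $\partial\Omega$.

**Corollary 3.3 (Nonconvergence of discrete residual minimization).** *Suppose each $\mathfrak N_n$ is compact in $C^2(\overline\Omega)$, and let $u_{n,M}$ minimize $\mathcal J_\tau^M$ over $\mathfrak N_n$. Then, almost surely,*
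$$\liminf_{n\to\infty}\ \liminf_{M\to\infty}\|u_{n,M}-u^*\|_{L^1(\Omega)}\ge c_* .$$

*Proof.* By compactness and the law of large numbers, $\mathcal J_\tau^M\to\mathcal J_\tau$ uniformly on each $\mathfrak N_n$, almost surely. Hence $\mathcal J_\tau(u_{n,M})\to\min_{\mathfrak N_n}\mathcal J_\tau$, and the preceding proof applies. ∎

## 4. Construction of the Equation

Write $k=d-12$ and $X=(x,y)\in\mathbb R^{12}\times\mathbb R^k$. We choose a singular function $U(x)$ first, then the linearization of the equation at $U$, and finally the equation itself.

### 4.1 A singular profile

The quantity $\iota(M)=\min\{\lambda_{\max}(M),\lambda_{\max}(-M)\}$ measures how indefinite $M$ is. For $x=(x',x_{12})\in\mathbb R^{11}\times\mathbb R$, put
$$Q(x')=x_1x_2+x_2x_3+\dots+x_{11}x_1,\qquad P_1(x)=x_{12}\,Q(x').$$
The form $Q$ has eigenvalues $\cos(2\pi j/11)$, so it is nondegenerate of signature $(5,6)$. Let $r_0\in(0,1/4)$ be the constant, depending only on $Q$, that is fixed in Appendix B.1.

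**Proposition 4.1.** *There exist $\beta\in(1,15/14)$, $\rho\in(0,r_0^8)$ and $U\in C^1(\mathbb R^{12})\cap C^\infty(\mathbb R^{12}\setminus\{0\})$ with the following properties, where $H=D^2U$.*

1. *$U(\rho x)=\rho^\beta U(x)$. Moreover, $U\ge c|x|^\beta$ on one ray and $U\le-c|x|^\beta$ on another.*
2. *$H$ is an embedding onto a closed submanifold $\Sigma$ of $\mathbb S_{12}\setminus\{0\}$, and $\iota(M-M')\ge c|M-M'|$ for all $M,M'\in\Sigma\cup\{0\}$.*
3. *On $r_0\le|x|\le1$, $U$ is a positive multiple of $P_1$ plus a quadratic form.*
4. *If $\rho^{7/8}\le|x|\le\rho^{1/8}$ and $e\ne0$, the form $\partial_eH(x)$ is indefinite on $x^\perp$.*

The proof is in Appendix A. With $K=\rho^{\beta-2}>1$, property 1 gives $H(\rho x)=KH(x)$.

### 4.2 The linearized operator

Call a positive definite matrix $a$ *admissible at $x$* if $a:\partial_eH(x)=0$ for all $e$. Admissible coefficients annihilate the affine functions, the derivatives $\partial_iU$, and $x\cdot\nabla U-2U$. They can be chosen so that no further modes of order below two occur.

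**Proposition 4.2.** *There exist a constant $C_1$ and a smooth admissible field $a$ on $\mathbb R^{12}\setminus\{0\}$, with $a(\rho x)=a(x)$, having the following property. Let $w$ be continuous on $B_{1/2}\subset\mathbb R^d$, with $|w|\le1$ and*
$$Lw:=a(x):D_x^2w+\Delta_yw=0\qquad\text{for }x\ne0 .$$
*Then there are an affine function $\ell$ and $(\dot\alpha,\dot\Theta,\xi)\in\mathbb R\times\mathbb R^{12\times k}\times\mathbb R^{12}$, with $|\dot\alpha|+|\dot\Theta|+|\xi|\le C_1$, such that*
$$\big|w-\ell-\dot\alpha\,(x\cdot\nabla U-2U)-(\dot\Theta y-\xi)\cdot\nabla U\big|\le C_1|X|^2\quad\text{on }B_{1/2}. \tag{4.1}$$

The proof is in Appendix B.

### 4.3 The nonlinear operator

**Lemma 4.3.** *There is a uniformly elliptic $F_0$ on $\mathbb S_{12}$, smooth near $\Sigma$, such that $F_0(KM)=KF_0(M)$, $F_0(H(x))=0$ and $DF_0(H(x))=a(x)$.*

*Proof.* By property 2, we can choose Pucci constants for which $\mathcal P^+(M-M')\ge0$ for all $M,M'\in\Sigma\cup\{0\}$. Then
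$$F_1(M)=\inf_{M'\in\Sigma\cup\{0\}}\mathcal P^+(M-M')$$
is finite, is uniformly elliptic, and vanishes on $\Sigma\cup\{0\}$.

Since $\Sigma$ is compact modulo multiplication by $K$, the nearest-point projection $\pi$ onto $\Sigma$ is smooth where $\operatorname{dist}(M,\Sigma)<c|M|$. Regard $a$ as a function on $\Sigma$, and put $F_2(M)=a(\pi M):(M-\pi M)$. Because $a$ is normal to $\Sigma$, we have $DF_2=a$ on $\Sigma$. So $DF_2$ is uniformly positive and bounded once $c$ is decreased.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For large $l$, set
$$\chi(M)=\chi_0\big(l^{-1}\log(\operatorname{dist}(M,\Sigma)/|M|)\big),\qquad F_0=\chi F_2+(1-\chi)F_1 .$$
We have $|F_2-F_1|\le C\operatorname{dist}(\cdot,\Sigma)$ and $|D\chi|\le C/(l\operatorname{dist}(\cdot,\Sigma))$. Hence $DF_0=\chi DF_2+(1-\chi)DF_1+O(1/l)$ almost everywhere, and $F_0$ is uniformly elliptic for large $l$. Every step respects multiplication by $K$. ∎

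We also want tilted copies of $U$ to be solutions. Let $\vartheta>0$ be small. On the cone of pairs $(A,A\Theta)$, with $A\in\mathbb S_{12}$, $\Theta\in\mathbb R^{12\times k}$ and $|\Theta|\le\vartheta$, put $\Psi(A,A\Theta)=\operatorname{tr}\Theta^TA\Theta$. For $B=A\Theta$ and $B'=A'\Theta'$,
$$\Theta^TA\Theta-\Theta'^TA'\Theta'=\Theta^T(B-B')+(B-B')^T\Theta'-\Theta^T(A-A')\Theta' .$$
Thus $\Psi$ is well defined and $C\vartheta$-Lipschitz. McShane's infimum formula extends it to all pairs, preserving this constant and positive homogeneity.

Choose $\gamma\in(0,1)$ with $(2-\gamma)q<k$. By property 2, we can choose Pucci constants with $\mathcal P^-(M)\le-c|M|$ on $\Sigma$. Define
$$
\begin{aligned}
F^\vartheta(M)=\max\Big\{&F_0(M_{xx})+\operatorname{tr}M_{yy}-\Psi(M_{xx},M_{xy}),\\
&\mathcal P^-(M_{xx})+\operatorname{tr}M_{yy}+\tfrac{k-2+\gamma}{1-\gamma}\lambda_{\max}(M_{yy})\Big\}.
\end{aligned}\tag{4.2}
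$$
For small $\vartheta$ this operator is uniformly elliptic, with constants independent of $\vartheta$. It satisfies $F^\vartheta(KM)=KF^\vartheta(M)$.

For $|\alpha-1|+|\Theta|\le\vartheta$, the function
$$U_{\alpha,\Theta}(X)=\alpha^{-2}U\big(\alpha(x+\Theta y)\big)$$
is a viscosity solution of $F^\vartheta(D^2u)=0$. Indeed, off the plane $x+\Theta y=0$ the first entry of (4.2) vanishes, and the second is at most $(-c+C\vartheta^2)|H|<0$. On that plane, property 1 prevents any $C^2$ function from touching $U_{\alpha,\Theta}$ from above or below.

## 5. Lower Bounds for the Error

We show that a function close to $U_{\alpha,\Theta}$ with a small residual is even closer to such a profile on many smaller balls.

Every $k$-plane through the origin contains $N=\lceil c_0r^{-k}\rceil$ points of $B_{1/2}$ with mutual distances at least $5r$, where $c_0>0$ depends only on $k$. Since $\beta-1<1/14<k/d$, we can fix a power $r<1/8$ of $\rho$ such that
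$$10C_1r^2\le r^\beta/4,\qquad r^{2-\beta}\le1/2,\qquad r^{1-\beta}N^{-1/d}\le1/4. \tag{5.1}$$

**Lemma 5.1.** *There are $\vartheta,\varepsilon_*>0$ with the following property. Suppose that $|\alpha-1|+|\Theta|\le\vartheta$, and that $F^\vartheta(D^2h)=0$ and $|h-U_{\alpha,\Theta}|\le\varepsilon\le\varepsilon_*$ in $B_{1/2}$. Then*
$$|h-\ell-U_{\alpha',\Theta'}(\cdot-X')|\le5C_1r^2\varepsilon\quad\text{on }B_{2r}$$
*for some affine $\ell$, some $|X'|\le r$, and some $\alpha',\Theta'$ with $|\alpha'-\alpha|+|\Theta'-\Theta|\le C_1\varepsilon$.*

*Proof.* Otherwise there are counterexamples $h_j,\alpha_j,\Theta_j$ with $\vartheta_j,\varepsilon_j\to0$. By (E1) and (E3), a subsequence of $w_j=(h_j-U_{\alpha_j,\Theta_j})/\varepsilon_j$ converges locally uniformly to some $w$ with $|w|\le1$.

Let $\varphi$ be smooth. On compact subsets of $\{x\ne0\}$, the first entry of (4.2) is the larger one at $D^2U_{\alpha_j,\Theta_j}+\varepsilon_jD^2\varphi$ for large $j$. Lemma 4.3 and the Lipschitz bound for $\Psi$ give, uniformly on such sets,
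$$F^{\vartheta_j}(D^2U_{\alpha_j,\Theta_j}+\varepsilon_jD^2\varphi)=\varepsilon_j\big(L\varphi+o(1)\big).$$
Hence $Lw=0$ on $\{x\neq0\}$ in the viscosity sense. Since $a$ is smooth there, the equation holds classically.

Take $\ell,\dot\alpha,\dot\Theta,\xi$ from Proposition 4.2. Set $\alpha_j'=\alpha_j+\varepsilon_j\dot\alpha$, $\Theta_j'=\Theta_j+\varepsilon_j\dot\Theta$ and $X_j'=(\varepsilon_j\xi,0)$. Since $U\in C^1$,
$$\varepsilon_j^{-1}\big(U_{\alpha_j',\Theta_j'}(\cdot-X_j')-U_{\alpha_j,\Theta_j}\big)\to\dot\alpha\,(x\cdot\nabla U-2U)+(\dot\Theta y-\xi)\cdot\nabla U$$
uniformly. By (4.1), the conclusion holds for large $j$ with the affine function $\varepsilon_j\ell$. This is a contradiction. ∎

Fix this $\vartheta$. Let $B=B_R(X_0)$, where $R$ is a power of $r$. Call $v\in C(\overline B)$ *$\varepsilon$-flat on $B$* with parameters $(\alpha,\Theta)$ if, for some affine $\ell$,
$$|v-\ell-U_{\alpha,\Theta}(\cdot-X_0)|\le\varepsilon R^\beta\quad\text{on }B .$$
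Let $h$ solve $F^\vartheta(D^2h)=0$ in $B$ with $h=v$ on $\partial B$. Define the *defect* by $\operatorname{def}(v,B)=R^{-\beta}\|v-h\|_{L^\infty(B)}$.

**Lemma 5.2.** *Let $v$ be $\varepsilon$-flat on $B$, with $2\varepsilon\le\varepsilon_*$, $|\alpha-1|+|\Theta|\le\vartheta$ and $\operatorname{def}(v,B)\le r^\beta\varepsilon/4$. Then $B_{3R/4}(X_0)$ contains $N$ disjoint balls of radius $rR$ on which $v$ is $\varepsilon/2$-flat. On each of them the parameters change by at most $2C_1\varepsilon$.*

*Proof.* The rescaling $v\mapsto R^{-\beta}(v-\ell)(X_0+R\,\cdot)$ preserves the profiles and the equation. So we may assume $B=B_1$ and $\ell=0$. Then $|h-U_{\alpha,\Theta}|\le2\varepsilon$.

The profile is invariant under translations along the plane $x+\Theta y=0$. Apply Lemma 5.1 around each of the $N$ separated points of this plane. The resulting balls of radius $r$ are disjoint and lie in $B_{3/4}$. On each of them the error of $v$ is at most $10C_1r^2\varepsilon+r^\beta\varepsilon/4\le r^\beta\varepsilon/2$. ∎

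*Proof of Theorem 3.1(a).* Put $\varepsilon_j=2^{-j}\varepsilon_0$, where $4\varepsilon_0\le\varepsilon_*$ and $8C_1\varepsilon_0\le\vartheta$. At radius $r^j$ we will use Lemma 5.2 only with $\varepsilon\le2\varepsilon_j$. Parameters that start at $(1,0)$ therefore stay in the allowed range.

*Step 1: the data.* Let $\eta>0$ be small. Let $F$ be the convolution of $F^\vartheta$ with a Gaussian so narrow that $|F-F^\vartheta|\le\eta$. Then $F$ is real-analytic and uniformly elliptic. Choose a polynomial $g_0$ with $|g_0-U_{1,0}|\le\eta$ on $\partial\Omega$.

The solution satisfies $-2\eta\le F^\vartheta(D^2u^*)\le2\eta$ in the viscosity sense. The comparison principle with quadratic barriers gives
$$|u^*-U_{1,0}|\le C\eta\ \text{ in }\Omega,\qquad\operatorname{def}(u^*,B)\le C\eta\,r^{j(2-\beta)}\le C\eta\,2^{-j}$$
for every ball $B\subset\Omega$ of radius $r^j$. Fix $\eta$ so small that Lemma 5.2 applies to $u^*$ at every step. Then, for each $j\ge1$, there are $N^j$ disjoint balls of radius $r^j$ in $B_{3/4}$ on which $u^*$ is $\varepsilon_j$-flat.

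*Step 2: the maximum norm.* Let $v\in C^2(\overline\Omega)$ and $E=1+\|F(D^2v)-f\|_{L^d}$, so that $\|F^\vartheta(D^2v)\|_{L^d}\le CE$. Call a ball of radius $r^i$ *light* if it carries at most a fraction $N^{-i}$ of $\int_\Omega|F^\vartheta(D^2v)|^d$. By (E2) and (5.1), a light ball satisfies
$$\operatorname{def}(v,B)\le C_2E\,(r^{1-\beta}N^{-1/d})^i\le C_2E\,4^{-i}.$$
Let $j\ge1$ be the least integer with $C_2E\,2^{-j}\le r^\beta\varepsilon_0/2$. For $i\ge j$, every light ball of radius $r^i$ then has defect at most $r^\beta(2\varepsilon_i)/4$.

Suppose that $|v-u^*|\le\varepsilon_jr^{j\beta}$ on $B_{3/4}$. Then $v$ is $2\varepsilon_j$-flat on the $N^j$ balls of Step 1, and one of them is light. Lemma 5.2 gives $N$ disjoint balls inside it on which $v$ is $2\varepsilon_{j+1}$-flat, and one of those is light. Continuing in this way, we find for every $i\ge j$ a ball of radius $r^i$ on which $v$ is $2\varepsilon_i$-flat.

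On that ball, the $C^2$ function $v$ differs from an affine function by $O(r^{2i})=o(r^{i\beta})$. Rescaling and letting $i\to\infty$ shows that some $U_{\alpha,\Theta}$ is affine, which is false. Since $2^j\le CE$, we conclude that, for a fixed $\nu_1>0$,
$$\sup_{B_{3/4}}|v-u^*|>\varepsilon_jr^{j\beta}\ge cE^{-\nu_1}.$$

*Step 3: the $L^1$ norm.* Apply (E4) to $v-u^*$ around a point of $B_{3/4}$ where $|v-u^*|\ge cE^{-\nu_1}$. Take $R=c'E^{-\nu_1-1}$, with $c'$ so small that the residual term is absorbed. This gives $\|v-u^*\|_{L^1}\ge cR^dE^{-\nu_1}$, which is (3.1). The estimate extends to $W^{2,d}(\Omega)$ by density, because $F$ is Lipschitz. ∎

## 6. Residual Minimization with Small Exponents

For a unit vector $e\in\mathbb R^k$, let $G_e\in\mathbb S_d$ have $yy$-block $(2-\gamma)e\otimes e-I_k$ and zero entries elsewhere.

**Proposition 6.1.** *Let $2\le k\le d$, $0<\gamma<1$ and $1\le q<k/(2-\gamma)$. Let $F$ be uniformly elliptic and bounded on $\{sG_e:s\ge0,\ |e|=1\}$. Then the assertion of Theorem 3.1(b) holds for every $f\in C(\overline\Omega)$.*

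*Proof.* For $M\in\mathbb S_d$ and $z\in\mathbb R$, put
$$\mathcal R(M,z)=\inf_\varphi\int_{[0,1]^d}|F(M+D^2\varphi)-z|^q,$$
where $\varphi$ ranges over smooth $\mathbb Z^d$-periodic functions. By Minkowski's inequality, $\mathcal R^{1/q}$ is Lipschitz.

Let $O$ be a ball or a cube, $v\in C^2(\overline O)$, $f\in C(\overline O)$ and $\varepsilon>0$. There is $\varphi\in C_c^\infty(O)$ with $|\varphi|\le\varepsilon$ and
$$\int_O|F(D^2(v+\varphi))-f|^q\le\int_O\mathcal R(D^2v,f)+\varepsilon. \tag{6.1}$$
To see this, fill almost all of $O$ with small cubes on which $(D^2v,f)$ is nearly constant. On each cube insert $\chi(X)j^{-2}\varphi_0(jX)$. Here $\varphi_0$ is nearly optimal for the frozen values, $\chi$ is a cutoff equal to $1$ on most of the cube, and $j$ is large.

Applying (6.1) on the unit cube, and then using density, gives
$$\mathcal R(M,z)\le\int_{[0,1]^d}\mathcal R(M+D^2\varphi,z)\qquad\text{for periodic }\varphi\in W^{2,q}. \tag{6.2}$$
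Taking $\varphi$ to depend on one coordinate shows that $\mathcal R$ is convex in each direction $e_i\otimes e_i$.

Let $\zeta(y)=(1-|y|^\gamma)/\gamma-(1-|y|^2)/2$ for $|y|<1$, and $\zeta=0$ otherwise. Then $\zeta\in W^{2,q}(\mathbb R^k)$. Writing $I_y$ for the projection onto the $y$-variables, we have
$$-I_y+D^2\zeta=|y|^{\gamma-2}G_{y/|y|}\qquad\text{for }0<|y|<1 .$$
Use (6.2) at $M-tI_y$, with $\varphi$ the periodization of $t\zeta(4y)/16$. On a fixed fraction $\theta$ of the cube, the integrand is at most a constant $C(M,z)$ independent of $t$. Hence
$$\mathcal R(M-tI_y,z)\le\theta\,C(M,z)+(1-\theta)\,\mathcal R(M-tI_y,z).$$
So $\mathcal R(M-tI_y,z)\le C(M,z)$ for all $t>0$.

Now let $F(M)\le z$. Put $M_0=M$ and $M_i=M_{i-1}-t\,e_i\otimes e_i$, where $e_1,\dots,e_k$ are the $y$-coordinate vectors. By ellipticity there is $s_i\ge0$ with $F(M_{i-1}+s_ie_i\otimes e_i)=z$. Convexity gives
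$$\mathcal R(M_{i-1},z)\le\frac{s_i}{s_i+t}\,\mathcal R(M_i,z).$$
Therefore $\mathcal R(M,z)\le C(M,z)\,s_1/(s_1+t)$. Since $s_1$ does not depend on $t$, we get $\mathcal R(M,z)=0$. The assertion now follows from (6.1). ∎

*Proof of Theorem 3.1(b).* At $sG_e$, the first entry of (4.2) equals $s(2-\gamma-k)\le0$ and the second equals $0$. Hence $|F(sG_e)|\le\eta$, and Proposition 6.1 applies. ∎

**Remark 6.2.** Proposition 6.1 also applies, with $k=d$, to $\operatorname{tr}M+\frac{d-2+\gamma}{1-\gamma}\lambda_{\max}(M)$ and to its Gaussian mollifications. Taking $\gamma$ close to $1$ gives quasi-minimizers with a wrong limit for any prescribed $p<d$.

## 7. Conclusion and Discussions

Well-posedness, stability and universal approximation do not imply convergence of residual minimization, even for an analytic uniformly elliptic equation. For the equation of Theorem 3.1 and $p\ge d$, every accurate network has a large loss, so larger networks and better optimizers cannot remove the error. A convergence theory for general Isaacs equations must assume more regularity of the solution or use a different loss.

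Two questions are not settled here. One is whether an estimate like (3.1) can hold for the $L^2$ residual. The other is whether it can hold with a moderate ellipticity ratio.

## Appendix A. Proof of Proposition 4.1

Identify $\mathbb R^{12}$ with triples of quaternions $x=(\mathbf x_1,\mathbf x_2,\mathbf x_3)$, each made of four consecutive coordinates. Put
$$P_0(x)=\operatorname{Re}(\mathbf x_1\mathbf x_2\mathbf x_3),\qquad P_\sigma=(1-\sigma)P_0+\sigma P_1,\qquad x^TSx=|\mathbf x_1|^2-|\mathbf x_2|^2 .$$
Let $W=W_{\delta,\sigma}$ be the positively $1$-homogeneous matrix function that equals $D^2(|x|^{-\delta}P_\sigma)$ on the unit sphere. It is odd and Lipschitz.

### A.1 Constant parameters

**Lemma A.1.** *Fix $\delta_1\in(1,2)$. There are $c_1,\eta_1>0$ with the following property. Let either $\sigma=0$ and $0\le\delta\le\delta_1$, or $\delta=0$ and $0\le\sigma\le1$. Then*
$$\iota\big(W(z)-W(z')+sS\big)\ge c_1(|z-z'|+|s|)$$
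*whenever $s=0$, or $z'=0$, or $\delta\le1+\eta_1$. If $\sigma=0$, the same bound holds for the restriction of the form to $z^\perp$.*

*Proof.* Put $e=z-z'$. By oddness it suffices to bound $\lambda_{\max}$.

*The case $\delta=0$.* The matrix equals $D^2P_\sigma(e)+sS$ and is traceless. By compactness it suffices to show that it vanishes only for $(e,s)=0$.

Suppose it vanishes. The diagonal of $D^2P_\sigma(e)$ is zero, so $s=0$ and $\partial_eP_\sigma\equiv0$. The coefficient of $x_1x_2$ gives $\sigma e_{12}=0$. If $\sigma<1$, then $\partial_eP_0$ vanishes on $\{x_{12}=0\}$, which forces $e=0$. If $\sigma=1$, then $e=0$ because $Q$ is nondegenerate.

*The case $\sigma=0$.* Let $\psi(z)=P_0(z)/|z|^2$. On $z^\perp$ we have $W(z)=D^2P_0(z)-\psi(z)\,\delta I$.

Let $\mathbf M(e)$ be the quaternionic Hermitian $3\times3$ matrix with zero diagonal and entries $-\mathbf e_1,-\mathbf e_2,-\mathbf e_3$ in positions $(2,3),(3,1),(1,2)$. Let $\mu(e,s)$ be the largest eigenvalue of $\mathbf M(e)+s\operatorname{diag}(1,-1,0)$. This matrix is traceless with squared norm $2(|e|^2+s^2)$, so
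$$\mu(e,s)\ge\sqrt{(|e|^2+s^2)/3},\qquad\mu(e,0)\le2|e|/\sqrt3. \tag{A.1}$$

We claim that $D^2P_0(e)+sS\succeq\mu(e,s)I$ on a three-dimensional subspace. For unit quaternions $w_i$, the map
$$x\mapsto(w_2\mathbf x_1\bar w_3,\ w_3\mathbf x_2\bar w_1,\ w_1\mathbf x_3\bar w_2)$$
preserves $P_0$, $S$ and $\mu$. So we may assume that $\mathbf e_1,\mathbf e_2$ are real and $\mathbf e_3$ is complex. The quadratic form then splits over $\mathbb C^3\oplus(\mathbb C\mathrm j)^3$. At $(\zeta_1\mathrm j,\zeta_2\mathrm j,\zeta_3\mathrm j)$ it equals
$$-2\operatorname{Re}(\mathbf e_1\zeta_2\bar\zeta_3+\mathbf e_2\zeta_3\bar\zeta_1+\mathbf e_3\zeta_1\bar\zeta_2)+s(|\zeta_1|^2-|\zeta_2|^2).$$
This is $\mu|\zeta|^2$ on a complex line, which supplies two real dimensions. For $\zeta\neq0$ on that line, choose $\xi\in\mathbb C^3$ with $|\xi_i|=|\zeta_i|$ such that $\mathbf e_1\xi_2\xi_3$, $\mathbf e_2\xi_1\xi_3$ and $\mathbf e_3\xi_1\xi_2$ are nonnegative. The form is at least $\mu|\xi|^2$ at $\xi$. This supplies the third dimension.

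The subspace contains a unit vector $\xi$ orthogonal to both $z$ and $z'$. For this vector,
$$\xi^T\big(W(z)-W(z')+sS\big)\xi\ge\mu(e,s)-\delta\,\big(\psi(z)-\psi(z')\big). \tag{A.2}$$
If $z'=0$, the lemma follows from (A.1) and $|\psi(z)|\le|z|/\sqrt{27}$.

For the other cases we bound $\partial_e\psi$ at an arbitrary unit vector $\theta$. Put $Y=\mathbf M(\theta)$. Then $\operatorname{tr}Y^2=2$ and $\operatorname{Re}\operatorname{tr}Y^3=-6P_0(\theta)$, so $Y^3=Y-2P_0(\theta)I$. Differentiating $\psi$ gives
$$2\partial_e\psi(\theta)=\operatorname{Re}\operatorname{tr}\big[\mathbf M(e)(I-Y^2-2P_0(\theta)Y)\big]=\operatorname{Re}\operatorname{tr}\big[\mathbf M(e)(I-Y^2)^2\big].$$
The matrix $(I-Y^2)^2$ is positive semidefinite with trace one. Hence $2\partial_e\psi\le\mu(e,0)$, and the right side of (A.2) is at least $\mu(e,s)-\delta\mu(e,0)/2$.

This settles the case $s=0$. For $\delta=1$, the last expression is positive for all $(e,s)\ne0$ by (A.1). By compactness, the required bound persists for $\delta\le1+\eta_1$. ∎

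### A.2 Slowly varying parameters

Fix $\delta_1\in(27/14,2)$ and a small $\kappa>0$. Choose smooth $T$-periodic functions $\delta(t),\sigma(t)$ whose first three derivatives are bounded by $\kappa^2$. Each period consists of three phases, in this order.

- *Descent*, of length $T_1$. With $\sigma=0$, $\delta$ falls from $1$ to $0$. Then $\sigma$ rises to $1$, and $(\delta,\sigma)=(0,1)$ for $0\le t\le\log(1/r_0)$. Then $\sigma$ returns to $0$, and finally $\delta$ returns to $1$.
- *Rest*, of length $\kappa^{-2}e^{T_1}$, with $(\delta,\sigma)=(1,0)$.
- *Ascent*, with $\sigma=0$. Here $\delta$ rises to $\delta_1$, stays there, and returns to $1$.

Make the ascent so long that $T>8T_1$ and $\beta:=3-T^{-1}\int_0^T\delta$ lies in $(1,15/14)$. Put $\rho=e^{-T}$. For $t=-\log|x|$ and $\theta=x/|x|$, define
$$A(t)=\exp\int_0^t(\delta-1),\qquad b(t)=\kappa\Big(A(t)+\int_{-\infty}^tA\Big),$$
$$U(x)=|x|^2\Big(A(t)P_{\sigma(t)}(\theta)+\tfrac12b(t)\,\theta^TS\theta\Big).$$
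Both $A$ and $b$ are multiplied by $\rho^{\beta-2}$ over one period. This gives $U\in C^1$ and property 1, with the rays through the first and fifth coordinate vectors. Since $b'=\kappa\delta A$, property 3 holds as well.

Next we claim that, for $t<t'$,
$$\int_t^{t'}A\ge\min\{A(t),A(t')\}\,\min\{t'-t,\kappa^{-2}\}. \tag{A.3}$$
This is clear unless $A$ falls below both endpoint values. In that case the interval contains a point of a descent and a point of a later ascent. It therefore contains the whole rest that follows this descent. The successive peaks of $A$ increase, so $A\ge e^{-T_1}A(t)$ on that rest. This gives (A.3).

Put $z=A(t)\theta$. Differentiating $U$ gives
$$H(x)=b(t)S+W_{\delta(t),\sigma(t)}(z)+E_t(z),$$
where $E_t$ is $1$-homogeneous and each of its terms contains a factor $\kappa$, $\delta'$, $\sigma'$ or $\sigma''$. Thus $E_t$ is $C\kappa$-Lipschitz, and $|\partial_t(W_{\delta(t),\sigma(t)}+E_t)|\le C\kappa^2$ on the unit sphere. Until $\kappa$ is fixed, all constants are independent of $\kappa$ and of the phase lengths.

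Take points $x,x'$, labelled so that $|z'|\le|z|$. Put $s=b(t)-b(t')$ and $D=|z-z'|+|s|$. The definition of $b$ gives $\kappa|\int_t^{t'}A|\le D$. By (A.3),
$$|z'|\min\{1,\kappa^2|t-t'|\}\le\kappa D. \tag{A.4}$$
Consequently, with $W=W_{\delta(t),\sigma(t)}$,
$$H(x)-H(x')=W(z)-W(z')+sS+O(\kappa D).$$
Up to a further error $O(\kappa D)$, one of the three cases of Lemma A.1 applies.

- If $\delta(t)\le1+\eta_1$, the lemma applies directly.
- If $|t-t'|>\eta_1/(2\kappa^2)$, then $|z'|\le C\kappa D$ by (A.4). We may replace $z'$ by $0$.
- Otherwise $\delta\ge1+\eta_1/2$ between $t$ and $t'$. Then $|\int_t^{t'}A|\le(2/\eta_1)|A(t)-A(t')|$, so $|s|\le C\kappa D$. We may replace $s$ by $0$.

Fixing $\kappa$ small, we obtain
$$cD\le\iota(H(x)-H(x'))\le|H(x)-H(x')|\le CD .$$
Letting $|x'|\to\infty$ gives the same bounds with $H(x')$, $z'$ and $b(t')$ replaced by zero. In particular, $|H(x)|$ is comparable to $|x|^{\beta-2}$.

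The map $x\mapsto(z,b)$ is an embedding, because $\theta=z/|z|$ and $b-\kappa|z|=\kappa\int_{-\infty}^tA$ determine $x$ smoothly. Property 2 follows.

Finally, $\sigma=0$ near $[T/8,7T/8]$. There the lower bound holds on the orthogonal complement of $x$ or of $x'$. Letting $x'\to x$ in the direction $e$ gives property 4. ∎

## Appendix B. Proof of Proposition 4.2

The space
$$\mathcal T=\operatorname{span}\{1,\ x_i,\ \partial_iU,\ x\cdot\nabla U-2U\}$$
has dimension $26$. We choose $a$ so that a solution on $B_{r_0}$ is almost determined by its values at $26$ points, where it can be matched by an element of $\mathcal T$. In B.1–B.3, balls are taken in $\mathbb R^{12}$.

### B.1 A barrier

Call $\xi\ne0$ *null* if it is parallel to $e_{12}$, or if $\xi=(\xi',0)$ with $Q(\xi')=0$. All coordinate vectors are null, and $\nabla P_1(\xi)=0$ for null $\xi$. By property 3, $\xi\otimes\xi+\lambda_0I$ is admissible on $r_0\le|x|\le1$ for every null $\xi$ and every $\lambda_0>0$.

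Split $\mathbb R^{11}$ into subspaces of dimensions $5$ and $6$, with Euclidean norms $|\cdot|_\pm$, such that $\tilde Q=|x_+|_+^2-|x_-|_-^2$ is a positive multiple of $Q$. Scale the norms so that their unit spheres lie in $B_{1/4}$. Let $v_1,\dots,v_6$ and $v_7,\dots,v_{13}$ be the vertices of regular simplices inscribed in these two spheres. Then $v_i-v_j$ is null for $i\le6<j$.

The functions
$$p_i=\tfrac1{12}(1+\tilde Q)+\tfrac56\langle x_+,v_i\rangle_+\quad(i\le6),\qquad p_j=\tfrac1{14}(1-\tilde Q)+\tfrac67\langle x_-,v_j\rangle_-\quad(7\le j\le13)$$
form the Lagrange basis of $\operatorname{span}\{1,x_1,\dots,x_{11},Q\}$ at these points. In particular,
$$\sum_{i\le13}p_i=1,\qquad\sum_{i\le13}p_iv_i=x',\qquad\sum_{i\le13}p_i\tilde Q(v_i)=\tilde Q(x'). \tag{B.1}$$
Add $p_{14}=1+4x_{12}$ and $p_{15}=1-4x_{12}$. Every $p_i$ is affine along null lines.

Let $\mathcal V$ be the set of the $26$ points $(v_i,\pm1/4)$, and put
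$$m=\Big(\sum_{i\le15}(p_i^-)^{14}\Big)^{1/14}.$$
By (B.1), $\{m=0\}\subset B_{1/2}$. **Fix $r_0$** so that all $p_i$ are positive on $\overline B_{2r_0}$.

**Lemma B.1.** *For each $r_1>0$ there is a constant $C$ with the following property. If $x\in\overline B_1$ and $\operatorname{dist}(x,\mathcal V)\ge r_1$, there is a unit null vector $\xi$ such that $|\partial_\xi p_h(x)|\le Cm(x)$ for every $h$ with $p_h(x)<0$.*

*Proof.* By compactness it suffices to work near one point $\bar x\notin\mathcal V$. If $m(\bar x)>0$, any null vector works. If $m(\bar x)=0$ and $|\bar x_{12}|<1/4$, take $\xi=e_{12}$.

In the remaining case, $\bar x'$ is none of the $v_i$. By (B.1) and strict convexity of the two norms, there are $i\le6<j\le13$ with $p_i(\bar x),p_j(\bar x)>0$. We take $\xi_{12}=0$, so only indices up to $13$ matter. Let $x$ be close to $\bar x$.

Suppose first that $p_l(x)<0$ for all $l\notin\{i,j\}$. By (B.1), $x'$ is within $Cm(x)$ of the null line through $v_i$ and $v_j$. These $p_l$ vanish identically on that line, so its direction works.

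Otherwise $p_l(x)\ge0$ for some $l\notin\{i,j\}$. We assume $l\le6$, the other case being symmetric. Choose a unit vector $(s,s')$ with $sQ(v_l-x')+s'Q(v_j-x')=0$, and put
$$\xi'=s(v_l-x')+s'(v_j-x').$$
Since $Q(v_l-v_j)=0$, expansion gives
$$Q(\xi')=(s+s')\big(sQ(v_l-x')+s'Q(v_j-x')\big)=0 .$$
Taylor's formula gives $\partial_{\xi'}p_h(x)=-(s+s')p_h(x)$ for $h\notin\{l,j\}$. The line through $v_l$ and $v_j$ misses $\bar x'$, because $p_i$ vanishes on it. Hence $|\xi'|$ is bounded below, and we may normalize. ∎

**Lemma B.2.** *For each $\eta\in(0,1/4)$ there are $\lambda_0>0$ and a continuous $\phi\ge0$ on $\overline B_1$, of class $C^2$ near $\{\phi\le1\}\setminus\mathcal V$, with the following properties.*

- *$\phi>1$ on $\partial B_1$.*
- *On $B_{2r_0}$, $\phi\le\eta$ and $D^2\phi$ is a constant negative multiple of $I$.*
- *At each point of $\{\phi\le1\}\setminus\mathcal V$, some unit null $\xi$ satisfies $(\xi\otimes\xi+\lambda_0I):D^2\phi<0$.*

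*Proof.* We join one barrier near $\mathcal V$ with another away from $\mathcal V$.

Let $\mathcal N(x)=\sum_i(x_i^2+\epsilon^2|x|^2)^{1/2}$. On the unit sphere, if $|x_i|$ is maximal, then $|\partial_i\mathcal N|=1+O(\epsilon)$ and $\partial_i^2\mathcal N=O(\epsilon)$. For a small fixed $\epsilon$, homogeneity gives $\partial_i^2\sqrt{\mathcal N}\le-c|D^2\sqrt{\mathcal N}|<0$ at every $x\ne0$, for a suitable $i$. Put
$$\phi_2=C'\min_{z\in\mathcal V}\sqrt{\mathcal N(x-z)} .$$
Take $C'$ so large that $\{\phi_2\le3\}$ consists of disjoint neighborhoods of the points of $\mathcal V$ inside $B_1\setminus\overline B_{2r_0}$. Choose $r_1$ such that $\phi_2\le\eta/8$ within distance $2r_1$ of $\mathcal V$.

At distance at least $r_1$ from $\mathcal V$, the direction $\xi$ of Lemma B.1 satisfies
$$\partial_\xi^2\log(1+m^{14}/\varsigma)\le\frac{182\sum_h(p_h^-)^{12}(\partial_\xi p_h)^2}{\varsigma+m^{14}}\le C'',$$
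with $C''>0$ independent of $\varsigma>0$. So
$$\phi_1=\eta'+\frac{\eta}{2C''}\Big(\log(1+m^{14}/\varsigma)+C''(1-|x|^2)\Big),\qquad\eta'\in(\eta/4,\eta/2),$$
satisfies $\partial_\xi^2\phi_1\le-\eta/2$ there. Take $\varsigma$ so small that $\phi_1\ge3$ on $\partial B_1$. The function $\phi_1$ is $C^{13}$. By Sard's theorem, we can choose $\eta'$ such that $0$ is a regular value of $\phi_1-\phi_2$ on $\{0<\phi_2<3\}$.

Let $\Phi$ be smooth, with $\Phi(s)=\min\{s,0\}$ for $|s|\ge1$ and $\Phi''<0$ on $(-1,1)$. For small $\varepsilon$, put $\phi=\phi_2+\varepsilon\Phi((\phi_1-\phi_2)/\varepsilon)$. This equals $\min\{\phi_1,\phi_2\}$ outside the layer $|\phi_1-\phi_2|<\varepsilon$. In the part of the layer where $\phi\le1$,
$$D^2\phi=\Phi'D^2\phi_1+(1-\Phi')D^2\phi_2+\varepsilon^{-1}\Phi''\,\nabla(\phi_1-\phi_2)\otimes\nabla(\phi_1-\phi_2).$$
Where $\Phi'$ is close to $0$ or $1$, the null direction of the dominant function gives a negative second derivative. Elsewhere $\Phi''\le-c$, and for small $\varepsilon$ the last term makes some coordinate direction negative.

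A uniform $\lambda_0$ exists by compactness away from $\mathcal V$ and by homogeneity near $\mathcal V$. The other properties hold by construction. ∎

### B.2 The coefficient

By property 2, the space $\{\partial_eH(x):e\in\mathbb R^{12}\}$ contains no nonzero semidefinite matrix. By convex separation, an admissible matrix exists at every $x\neq0$.

Where property 4 holds, separation also gives a nonzero positive semidefinite matrix that is supported on $x^\perp$ and orthogonal to this space. Adding a small admissible matrix yields an admissible $a$ with
$$\theta^Ta\,\theta<\tfrac14\operatorname{tr}a,\qquad\theta=x/|x|. \tag{B.2}$$
These conditions are convex, and they are open in the normal bundle of $\Sigma$. A partition of unity therefore gives a smooth admissible field $a_0$, with $a_0(\rho x)=a_0(x)$, that satisfies (B.2) for $\rho^{7/8}\le|x|\le\rho^{1/8}$.

On $r_0\le|x|\le1$, property 3 identifies $\mathcal T$ with $\operatorname{span}\{1,x_{12}\}\otimes\operatorname{span}\{1,x_1,\dots,x_{11},Q\}$. Thus every $w\in C(\overline B_1)$ has a unique interpolant $\Pi w\in\mathcal T$ on $\mathcal V$. We have $\|w-\Pi w\|_\infty\le C_0\|w\|_\infty$, where $C_0$ depends only on $U$.

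Take $\phi$ and $\lambda_0$ from Lemma B.2 with $\eta=\rho^3/(1+C_0)$. For $r_2\in(0,r_0)$, put
$$O=\{x\in B_1:\ \phi(x)<1,\ \operatorname{dist}(x,\mathcal V)>r_2\}.$$
Using a partition of unity, modify $a_0$ in $r_0<|x|<1$ by convex combinations with the matrices $\xi\otimes\xi+\lambda_0I$. Repeat the modification on all dilates of this annulus by powers of $\rho$. This gives a smooth admissible field $a$, with $a(\rho x)=a(x)$, such that
$$a:D^2\phi\le-c_a<0\quad\text{on }O\setminus\{0\}.$$
In $B_{2r_0}$ this inequality is automatic.

The ellipticity constants of $a$ do not depend on $r_2$. By (E3), we can therefore fix $r_2$ so small that
$$|w-\Pi w|\le\eta\,(\|w\|_\infty+N_0)\quad\text{within distance }r_2\text{ of }\mathcal V \tag{B.3}$$
whenever $w\in C(\overline B_1)\cap C^2(B_1\setminus\{0\})$ and $|a:D^2w|\le N_0$. This completes the choice of $a$.

We also need a supersolution that is infinite at the origin. Let $\omega(t)\in[0,3]$ be smooth and $T$-periodic, supported in $[T/8,7T/8]$ modulo $T$, with mean greater than $1$. Put
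$$\Gamma(x)=\int_{|x|}^1\exp\Big(\int_0^{-\log s}\omega\Big)\,ds .$$
Then $\Gamma\to\infty$ as $x\to0$. By (B.2),
$$a:D^2\Gamma=\frac{|\nabla\Gamma|}{|x|}\big((1+\omega)\,\theta^Ta\,\theta-\operatorname{tr}a\big)\le0 .$$

### B.3 Decay in $\mathbb R^{12}$

Let $w$ be as in (B.3). On $O\setminus\{0\}$, compare $\pm(w-\Pi w)$ with
$$\eta(\|w\|_\infty+N_0)+\big(C_0\|w\|_\infty+2N_0/c_a\big)\phi+\varepsilon\Gamma .$$
This function dominates on $\partial O$ and near the origin, so it dominates throughout by the maximum principle. Let $\varepsilon\to0$ and use $\phi\le\eta$ on $B_\rho$. We obtain
$$\sup_{B_\rho}|w-\Pi w|\le\rho^3\|w\|_\infty+CN_0 .$$

Let $D_j$ be the distance from $w$ to $\mathcal T$ in $L^\infty(B_{\rho^j})$. Both $a$ and $\mathcal T$ are invariant under $x\mapsto\rho x$, so $D_{j+1}\le\rho^3D_j+CN_0\rho^{2j}$. Hence $D_j\le C\rho^{2j}(\|w\|_\infty+N_0)$.

The basis functions of $\mathcal T$ scale with degrees $s\in\{0,1,\beta-1,\beta\}$, all below $2$. In consecutive best approximants, the coefficients of degree $s$ differ by at most $C\rho^{j(2-s)}(\|w\|_\infty+N_0)$. The approximants therefore converge to some $w_0\in\mathcal T$. Its coefficients are bounded by $C(\|w\|_\infty+N_0)$, and
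$$|w(x)-w_0(x)|\le C|x|^2(\|w\|_\infty+N_0). \tag{B.4}$$

### B.4 Decay in $\mathbb R^d$

Every continuous $w$ with $Lw=0$ off $\{x=0\}$ lies in $\mathcal S(0)$. Indeed, suppose $w-\varphi$ has a strict local maximum at a point of $\{x=0\}$. Then $w-\varphi-\varepsilon\Gamma$ has local maxima off this plane that converge to that point as $\varepsilon\to0$. At those maxima, $\mathcal P^+(D^2\varphi)\ge L\varphi\ge0$. Minima are treated in the same way.

These functions form a linear space that is invariant under translations in $y$ and closed under locally uniform limits. Let $w$ be as in Proposition 4.2. Apply (E3) repeatedly to difference quotients in $y$, as in [CC, Lemma 5.6 and Corollary 5.7]. It follows that the $y$-derivatives of $w$ up to order three are continuous, solve the same equation, and are bounded by a fixed constant on $B_{1/4}$.

Thus $w(\cdot,0)$ and $\partial_{y_l}w(\cdot,0)$ satisfy $|a:D_x^2(\cdot)|\le C$ for $0<|x|\le\rho$. By (B.4), rescaled, they agree up to $O(|x|^2)$ with elements $w_0$ and $w_l$ of $\mathcal T$ that have bounded coefficients. Taylor's formula in $y$ gives
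$$w(x,y)=w_0(x)+\sum_ly_lw_l(x)+O(|X|^2).$$
Each $w_l$ equals a constant plus a linear combination of the $\partial_iU$, up to $O(|x|)$. This proves (4.1) for $|X|\le\rho$. Enlarging $C_1$ gives it on all of $B_{1/2}$. ∎
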